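# The Approximation Power of Deep Coding Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to constant factors, how well a linear function of an $L$-layer coordinate coding is guaranteed to approximate a given continuous function. The guarantee is the worst case over nonnegative codings whose locality radii and reconstruction errors obey prescribed bounds that do not increase with depth. We show that it is equivalent to a maximum of explicit mixed moduli of smoothness, with constants depending only on the depth and the dimension. For the class of functions whose derivatives of orders $1$ to $L+1$ are bounded by one, and radii $1\ge r_1\ge\dots\ge r_L$, the constants depend only on the depth. If every layer reconstructs exactly, the optimal guarantee for this class has order $r_1\cdots r_{L-1}r_L^2$.

## 1 Introduction

Coding methods turn a nonlinear learning problem into a linear one by representing each input through its coefficients on a set of anchor points. Local coordinate coding (LCC) [15] approximates a smooth function to second order in the distance to the anchors, and local tangents raise the order to three [14], in both cases up to a reconstruction error.

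Lin, Zhang, Zhu and Yu [11] introduced the deep coding network, in which each anchor has a codebook of its own, and proved two bounds for two layers. Suppose that the layers reconstruct the input exactly from anchors within distances $r_1\ge r_2$. Their bounds then have orders $r_1^3$ and $r_2^2$. The first does not benefit from the locality of the second layer, and the second does not benefit from the first layer. They gave no bound for more layers and no lower bound.

This paper shows that the gains of the layers multiply. For smooth functions and exact reconstruction, two layers give $r_1r_2^2$, and $L$ layers with nonincreasing radii give $r_1\cdots r_{L-1}r_L^2$. When reconstruction is inexact, the error made by layer $\ell\ge2$ can be damped by the factor $r_{\ell-1}^{L-\ell}$. Our main result is a two-sided estimate for each individual continuous function. It identifies the worst-case error over nonnegative codings with given nonincreasing bounds on radii and reconstruction errors. Its lower bound holds even when the weights are fitted to the coding.

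The closest higher-order results use polynomial features at each anchor. Do and Cheung [6] reach order $k+1$ with Taylor polynomials of degree $k$, and Cao et al. [3] apply the tangent bound to generative models. Han [8], Guessab et al. [7], and Kraaijpoel and van Leeuwen [10] gain further order by modifying the Taylor coefficients. If the deeper layers merely generate such polynomials, these expansions lead to $r_1^{L+1}$. We therefore regard order $L+1$ at a common radius as essentially known.

Our weights are built from polar derivatives, the device behind blossoming [12] and the de Boor–Fix quasi-interpolant [2]. Two-sided estimates by moduli of smoothness are classical for fixed operators [4, 5] and have been used to study bias correction [9]. To our knowledge, the product bound for parent-dependent codes, the damping of reconstruction errors, and the converse for arbitrary weights are new.

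## 2 Hierarchical Coding and Nonlinear Function Approximation

We first fix notation and recall the bounds of [11], and then state our results. Vectors carry the Euclidean norm, and multilinear forms the induced norm.

**Definition 2.1 (Smoothness Conditions)** *For $f\in\mathcal C^i(\mathbb R^d)$, let $M_i=M_i(f)=\sup_y\|D^if(y)\|\in[0,\infty]$. As in [11], a differentiable $f$ is $(\alpha,\beta,\nu)$-Lipschitz smooth if, for all $x,y$, we have $\|\nabla f(x)\|\le\alpha$ and*
$$|f(y)-f(x)-\nabla f(x)^\top(y-x)|\le\beta\|y-x\|^2,$$
$$|f(y)-f(x)-\tfrac12(\nabla f(x)+\nabla f(y))^\top(y-x)|\le\nu\|y-x\|^3.$$

We use the conventions $0\cdot\infty=0$ and $0^0=\infty^0=1$.

**Definition 2.2 (Multi-layer Coordinate Coding)** *An $L$-layer coding on $X\subset\mathbb R^d$ is a finite tree with root $\emptyset$. Its nodes of depth $|p|=\ell\le L$ are sequences $p=(v_1,\dots,v_\ell)$ of anchors in $\mathbb R^d$. Each node with $|p|<L$ has a codebook $C^p$, children $pv$ for $v\in C^p$, and coefficients $\gamma^p_v:X\to\mathbb R$ with $\sum_v\gamma^p_v=1$. We set*
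$$\Gamma_\emptyset=1,\qquad \Gamma_{pv}=\Gamma_p\gamma_v^p,\qquad h_p(x)=\sum_{v\in C^p}\gamma^p_v(x)v,\qquad \varepsilon_p(x)=\|x-h_p(x)\|.$$
*The readout with weights $w$ is $\hat f_w(x)=\sum_{|p|=L}w_p\Gamma_p(x)$.*

The feature $\Gamma_p$ of an inner node is a sum of leaf features, so weights on inner nodes would add nothing. Along a path we write $\delta_\ell=\|x-v_\ell\|$, and we often omit the argument $x$.

**Lemma 2.1 (Two-layer Bounds of [11])** *For an $(\alpha,\beta,\nu)$-Lipschitz smooth $f$ and a two-layer coding, there are weights $w,w'$ such that*
$$|f-\hat f_w|\le\frac\alpha2\varepsilon_\emptyset+\sum_v|\Gamma_v|\Big(\frac\alpha2\varepsilon_v+\nu\delta_1^3\Big),$$
$$|f-\hat f_{w'}|\le\sum_v|\Gamma_v|\Big(\alpha\varepsilon_v+\beta\varepsilon_v^2+\beta\sum_u|\gamma^v_u|\,\|u-h_v\|^2\Big).$$

With the same assumptions and features, different weights exploit both layers.

**Lemma 2.2 (Two-layer Product Bound)** *In the setting of Lemma 2.1, the weights $w_{vu}=f(u)+\frac12\nabla f(u)^\top(v-u)$ satisfy*
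$$|f-\hat f_w|\le\frac\alpha2\varepsilon_\emptyset+\sum_v|\Gamma_v|\Big(\frac\alpha2+\beta\delta_1\Big)\varepsilon_v+\nu\sum_{v,u}|\Gamma_{vu}|\,\delta_2^2(3\delta_1+\delta_2).$$

Two powers of $\delta_1$ have become powers of $\delta_2$, at the price of a constant and the term $\beta\delta_1\varepsilon_v$. The next result covers every depth. It also allows signed coefficients, and its constants do not involve $d$.

**Theorem 2.1 (Multi-layer Product Bound)** *Let $f\in\mathcal C^{L+1}(\mathbb R^d)$. For any $L$-layer coding there are weights $w_p$, depending only on $f$ and the anchors in $p$, such that on $X$*
$$|f-\hat f_w|\le\frac{M_{L+1}}{2\,L!}\sum_{|p|=L}|\Gamma_p|\,\delta_L^2\prod_{\ell<L}(\delta_\ell+\delta_L)+\sum_{|p|<L}|\Gamma_p|\,A_p\,\varepsilon_p.\tag{1}$$
*Here $A_\emptyset=M_1/L$, and for $|p|=\ell-1\ge1$ and $n=L-\ell+1$,*
$$A_p=\frac{2^{\ell-1}}{n!}\,\delta_{\ell-1}^{\,n-1}\max_{n\le i\le L}M_iR_p^{\,i-n},\qquad R_p=\operatorname{diam}\{x,v_1,\dots,v_{\ell-1}\}.\tag{2}$$
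*There is also a centered version. For any fixed $v_0\in\mathbb R^d$, suitable weights satisfy (1) with $v_0$ added to the sets defining $R_p$, and with (2) used at the root as well.*

To ask whether such a bound is optimal, we must specify what is known about the coding.

**Definition 2.3 (Profile and Guaranteed Error)** *A coding has profile $(r,e)$ if, for all $x\in X$ and all nodes with $\Gamma_p(x)\ne0$,*
$$\delta_\ell\le r_\ell\ \text{ when }|p|=\ell,\qquad \varepsilon_p(x)\le e_\ell\ \text{ when }|p|=\ell-1\qquad(1\le\ell\le L).$$
*The profile is monotone if $r_1\ge\dots\ge r_L>0$, $e_1\ge\dots\ge e_L\ge0$, and $e_\ell\le r_\ell$ for all $\ell$. The guaranteed error is*
$$\mathcal E(f)=\sup\ \inf_w\ \sup_{x\in X}|f(x)-\hat f_w(x)|.$$
*The outer supremum runs over all sets $X$ and all codings on $X$ with profile $(r,e)$ and nonnegative coefficients.*

Thus $\mathcal E(f)$ is the smallest valid bound that uses only $f$ and the profile. The condition $e_\ell\le r_\ell$ loses nothing for nonnegative codes.

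**Definition 2.4 (Mixed Modulus of Smoothness)** *With $\Delta_hf=f(\cdot+h)-f$, let*
$$\omega(f;t_1,\dots,t_n)=\sup\big\{\|\Delta_{u_1\theta}\cdots\Delta_{u_n\theta}f\|_\infty:\ \|\theta\|=1,\ |u_i|\le t_i\big\}.$$

A monotone profile determines the relevant steps $t_i$ as follows. Write $\langle s\rangle=\min(1,s)$ and $r_0=\infty$. For a frequency $\lambda>0$ and $0\le\ell\le L$, put
$$a_\ell(\lambda)=\lambda e_\ell\langle\lambda r_{\ell-1}\rangle^{L-\ell},\qquad b_\ell(\lambda)=\langle\lambda r_L\rangle\prod_{j>\ell}\langle\lambda r_j\rangle,$$
except that $a_0=\infty$. Informally, $a_\ell$ is the cost of using layer $\ell$, and $b_\ell$ is the cost of using only the layers below it. Set
$$m_\ell=\min(a_\ell,b_\ell),\qquad m=\max_{0\le \ell\le L} m_\ell,\qquad \mathcal I=\{0\}\cup\{\ell:e_\ell>0\}.$$

Let $\rho_i$ be the product of the first $i$ entries of the list $r_L,r_L,r_{L-1},\dots,r_1$. For $\ell\in\mathcal I$ and $n=L-\ell+1$,
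$$m_\ell(\lambda)=\min_{0\le i\le n}\sigma_i\lambda^i,\qquad \sigma_0=1,\qquad \sigma_i=\min(\rho_i,\,e_\ell r_{\ell-1}^{i-1})\quad(i\ge1),\tag{3}$$
where $\sigma_i=\rho_i$ if $\ell=0$. In logarithmic coordinates this function is concave and piecewise linear, with integer slopes falling from $n$ to $0$. Its breakpoints, counted with multiplicity, define a unique vector $t^\ell=(t_1\le\dots\le t_n)$ such that
$$m_\ell(\lambda)=\prod_{i=1}^n\langle\lambda t_i\rangle.\tag{4}$$
Evaluating (3) and (4) at $\lambda=1/t_i$ gives
$$t_1\cdots t_i\le\sigma_i\qquad(1\le i\le n).\tag{5}$$

**Theorem 2.2 (Optimal Multi-layer Function Approximation)** *Let $(r,e)$ be a monotone profile, let $f:\mathbb R^d\to\mathbb R$ be continuous, and put $\Omega(f)=\max_{\ell\in\mathcal I}\omega(f;t^\ell)$. Then*
$$K_L^{-1}\,\Omega(f)\le\mathcal E(f)\le K_{L,d}\,\Omega(f),$$
*where the constants depend only on their subscripts. The upper bound is achieved by weights $w_p$ depending only on $f$, the profile, and the anchors in $p$. With an extra factor $\Lambda^L$, it also holds for signed codings with $\sum_v|\gamma^p_v|\le\Lambda$ at every node.*

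For two layers, with $\bar e=\min(e_1,r_2)$, the theorem reads
$$\mathcal E(f)\asymp\omega(f;e_2)+\omega(f;\bar e,\,r_2^2/\bar e)+\omega(f;r_2,r_2,r_1).$$
The first term is omitted if $e_2=0$, and the second if $e_1=0$.

For exact codes the radii need not be ordered. This covers a second layer that is less local than the first, a case allowed in [11].

**Corollary 2.1 (Exact Reconstruction)** *Let $e=0$, let $r_1,\dots,r_L>0$ be arbitrary, and put $\bar r_\ell=\min_{j\le\ell}r_j$. For every continuous $f$, with constants depending only on $L$ and $d$,*
$$\mathcal E(f)\asymp\omega(f;\bar r_1,\dots,\bar r_{L-1},\bar r_L,\bar r_L).$$

**Corollary 2.2 (Smooth Functions)** *Let the profile be monotone and $0<\lambda\le1/r_L$. Let $\mathcal F_\lambda$ consist of the $f\in\mathcal C^{L+1}$ with $M_i\le\lambda^i$ for $1\le i\le L+1$. Then $\sup_{f\in\mathcal F_\lambda}\mathcal E(f)\asymp m(\lambda)$, with constants depending only on $L$.*

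Two special cases, with $\lambda=1$ and $r\to0$, show what depth provides. First, take exact codes that zoom in at a fixed ratio, $r_\ell=r^\ell$. The optimal guarantee is $r^{L(L+3)/2}$, whereas the LCC bound for the last layer is $r^{2L}$. For two layers we obtain $r^5$, compared with $r^3$ and $r^4$ from Lemma 2.1.

Second, take a common radius $r$. Then
$$m(1)=\max\Big\{r^{L+1},\ \min(e_1,r^L),\ \max_{\ell\ge2}e_\ell r^{L-\ell}\Big\}.$$
Order $L+1$ is guaranteed if and only if $e_1=O(r^{L+1})$. In particular, two layers with $e_1\asymp r^2$ guarantee only second order, even if the second layer is exact. Order $L$ is much less demanding: it is guaranteed if and only if $e_\ell=O(r^\ell)$ for every $\ell$.

## 3 Construction of the Weights

### 3.1 Two Layer Construction

We prove Lemma 2.2, assuming first that $f$ is infinitely differentiable. A symmetric multilinear form on Euclidean space attains its norm on the diagonal [1]. Letting $y\to x$ in Definition 2.1 therefore gives $M_2\le2\beta$ and $M_3\le12\nu$.

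Put $g_v(y)=f(y)+\frac12Df(y)[v-y]$, so that $w_{vu}=g_v(u)$. Then
$$\sum_v\Gamma_vg_v(x)=f(x)+\tfrac12Df(x)[h_\emptyset-x].$$
Moreover, $\|Dg_v(x)\|\le\alpha/2+\beta\delta_1$ and $D^2g_v(y)=\frac12D^3f(y)[v-y,\cdot,\cdot]$. Taylor's formula yields
$$|g_v(u)-g_v(x)-Dg_v(x)[u-x]|\le6\nu\delta_2^2\int_0^1(1-s)(\delta_1+s\delta_2)\,ds=\nu\delta_2^2(3\delta_1+\delta_2).$$
Sum the expansions with coefficients $\Gamma_{vu}$, using $\sum_u\gamma^v_u(u-x)=h_v-x$. This gives the lemma for smooth $f$.

A general $f$ in the lemma is $\mathcal C^1$. Mollification preserves the three conditions, and the values and gradients converge, so the bound passes to the limit. ∎

### 3.2 Multi-layer Construction

We prove Theorem 2.1 by attaching a function $g_p$ to each node, starting from $g_\emptyset=f$. At a node with $|p|=\ell-1$, let $n=L-\ell+1$, choose an auxiliary function $q_p$, and set
$$g_{pv}(y)=g_p(y)+\frac1nDq_p(y)[v-y].\tag{6}$$
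For any choice of $q_p\in\mathcal C^{n+1}$,
$$\sum_v\gamma^p_v(x)g_{pv}(x)=g_p(x)+\frac1nDq_p(x)[h_p(x)-x].\tag{7}$$
The product rule gives, for $i\le n$,
$$D^ig_{pv}(y)=D^ig_p(y)-\frac inD^iq_p(y)+\frac1nD^{i+1}q_p(y)[v-y,\cdots].\tag{8}$$

We take $q_p$ to be $g_p$ minus its Taylor polynomial of degree $n-1$ at $v_{\ell-1}$. At the root of the uncentered version we take $q_\emptyset=f$. By induction, $g_p\in\mathcal C^{n+1}$.

**The locality term.** Since $D^nq_p=D^ng_p$, equation (8) gives
$$D^ng_{pv}(y)=\frac1nD^{n+1}g_p(y)[v-y,\cdots].$$
Iterating down to a leaf $p$, we find
$$Dg_p(y)=\frac1{L!}D^{L+1}f(y)[v_1-y,\dots,v_L-y,\,\cdot\,].$$
Define $w_p=g_p(v_L)$. Integration along $y=x+s(v_L-x)$ gives
$$|w_p-g_p(x)|\le\frac{M_{L+1}}{L!}\,\delta_L^2\int_0^1(1-s)\prod_{\ell<L}(\delta_\ell+s\delta_L)\,ds.$$
This accounts for the first sum in (1).

**The reconstruction terms.** Summing (7) over the tree gives
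$$\sum_{|p|=L}\Gamma_pg_p(x)-f(x)=\sum_{|p|<L}\frac{\Gamma_p}{L-|p|}Dq_p(x)[h_p-x].$$
It remains to show that $\|Dq_p(x)\|/n\le A_p$. This is immediate at an uncentered root.

At any other node, let $H$ be the convex hull of the points defining $R=R_p$. Taylor's formula gives
$$\frac1n\|Dq_p(x)\|\le\frac{\delta_{\ell-1}^{\,n-1}}{n!}\sup_H\|D^ng_p\|.\tag{9}$$
Let $g_j$ be the function at depth $j$ on the path to $p$, and put
$$\mu_j=\max_{n\le i\le L-j}R^{i-n}\sup_H\|D^ig_j\|\qquad(0\le j\le\ell-1).$$

Consider the step from $j-1$ to $j$, with $n'=L-j+1$ and $S=\sup_H\|D^{n'}g_{j-1}\|$. If the auxiliary function $q$ of this step is a Taylor remainder, then $\|D^iq\|\le R^{n'-i}S$ on $H$ for $i\le n'$. For $i<n'$, equation (8) then gives
$$\sup_H\|D^i(g_j-g_{j-1})\|\le\frac{i+1}{n'}R^{n'-i}S\le R^{n'-i}S.$$
Hence $\mu_j\le2\mu_{j-1}$. At an uncentered root, (8) gives $\mu_1\le\mu_0$ directly, because $(1-i/L)+1/L\le1$ for $i\ge1$.

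Thus $\sup_H\|D^ng_p\|=\mu_{\ell-1}\le2^{\ell-1}\mu_0$, and (9) yields (2). The argument uses derivatives only on compact sets, which justifies the convention $0\cdot\infty=0$. ∎

### 3.3 Choice of Layers

An inaccurate layer may cost more than it contributes, so we choose the layers according to the frequency. In this subsection $\lesssim$ hides constants depending only on $L$.

**Lemma 3.1 (Weights for One Frequency)** *Fix a monotone profile and $0<\lambda\le1/r_L$. There are $c_1,\dots,c_{L+1}\ge0$ with $\sum_ic_i\lambda^i\lesssim m(\lambda)$, and a rule assigning path weights to each $g\in\mathcal C^{L+1}$, such that*
$$\sup_X|g-\hat g_w|\lesssim\Lambda^L\sum_ic_iM_i(g)$$
*for every coding with this profile and $\sum_v|\gamma^p_v|\le\Lambda$. The rule and the $c_i$ depend on $\lambda$ only through the ordering, including ties, of the numbers $a_\ell(\lambda),b_\ell(\lambda)$, and through the set $\{\ell:\lambda r_\ell\le1\}$.*

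*Proof.* Let $k$ be the largest index with $b_k\le m$. It exists because $b_0=m_0$. For $\ell>k$ we have $b_\ell>m\ge\min(a_\ell,b_\ell)$, so $a_\ell\le m$.

If $k=L$, take $w_p=g(v_L)$. The error is at most $\Lambda^Lr_LM_1$, and $\lambda r_L=b_L\le m$.

If $k<L$, then $b_k<b_{k+1}$, which forces $\lambda r_{k+1}<1$. Apply Theorem 2.1 to $g$ on every subtree rooted at depth $k$, and combine the results using $\sum_{|p|=k}\Gamma_p=1$.

When $\lambda r_k\le1$, use the version centered at $v_k$ and put $R=r_k$. Up to a constant multiple of $\Lambda^L$, the error is at most
$$\rho_{L-k+1}M_{L-k+1}+\sum_{\ell>k}e_\ell\,r_{\ell-1}^{L-\ell}\sum_{i=L-\ell+1}^{L-k}R^{\,i-(L-\ell+1)}M_i.\tag{10}$$
When $\lambda r_k>1$, which includes $k=0$, use the uncentered version. It gives (10) with $R=r_{k+1}$ and with the term $\ell=k+1$ replaced by $e_{k+1}M_1$.

In either case $\lambda R\le1$. Let $c_i$ be the coefficient of $M_i$ in the bound. Substituting $\lambda^i$ for $M_i$ gives
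$$\sum_ic_i\lambda^i\lesssim b_k+\sum_{\ell>k}a_\ell\lesssim m.\qquad∎$$

### 3.4 Continuous Functions

We now prove the upper bound in Theorem 2.2 by splitting $f$ into a bounded number of frequency bands. Here constants may depend on $L$ and $d$, and we may assume $\Omega=\Omega(f)<\infty$. Put $N=L+1$, and let $\tau^{[i]}$ denote $i$ copies of $\tau$.

The modulus is symmetric and nondecreasing in its steps, and appending a step at most doubles it. Since $\Delta_{kh}$ is a sum of $k$ translates of $\Delta_h$,
$$\omega(f;u_1,\dots,u_n)\le\omega(f;t_1,\dots,t_n)\prod_i\lceil u_i/t_i\rceil.\tag{11}$$

**Smoothing.** We use a standard construction; see [4]. Fix a smooth probability density $\varphi$ supported in the unit ball, and let
$$P_\tau g(x)=\sum_{j=1}^N(-1)^{j+1}\binom Nj\int\varphi(z)g(x+j\tau z)\,dz.$$
This is convolution with a smooth kernel $\psi_\tau=\tau^{-d}\psi(\cdot/\tau)$, supported in the ball of radius $N\tau$, with $\|\psi_\tau\|_1\le2^N$. For unit vectors $\theta$ and $1\le i\le N$,
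$$\|g-P_\tau g\|_\infty\le\omega(g;\tau^{[N]}),\tag{12}$$
$$\|\partial_\theta^iP_\tau g\|_\infty\lesssim\tau^{-i}\sup_{|u|\le\tau}\|\Delta_{u\theta}^ig\|_\infty,\tag{13}$$
$$\|\partial_\theta^ig\|_\infty\lesssim\sup_{|u|\le\tau}\|\Delta^N_{u\theta}\partial_\theta^ig\|_\infty+\tau^{-i}\|g\|_\infty.\tag{14}$$
Here $g$ is continuous in (12) and (13), and smooth in (14).

Inequality (12) follows from $g-P_\tau g=(-1)^N\int\varphi(z)\Delta^N_{\tau z}g\,dz$.

For (13) we use Whitney's theorem [13]. It states that a continuous $g$ on a compact interval is uniformly within $K_i\sup|\Delta_u^ig(y)|$ of a polynomial of degree less than $i$, where $y$ and $y+iu$ range over the interval. On each line parallel to $\theta$, the kernel $\partial_\theta^i\psi_\tau$ annihilates such polynomials and is supported in a segment of length $2N\tau$. Subtract the polynomial on each line, split long steps as in (11), and use $\|\partial^i_\theta\psi_\tau\|_1\lesssim\tau^{-i}$.

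For (14), restrict $g$ to a line and write $g^{(i)}=(I-P_\tau)g^{(i)}+(P_\tau g)^{(i)}$ with the one-dimensional operator.

**Decomposition.** Each $a_\ell,b_\ell$ is identically zero, identically infinite, or piecewise monomial with at most $L+1$ pieces. Two distinct monomials cross at most once. We can therefore choose
$$r_L=\tau_1<\dots<\tau_J<\tau_{J+1}=\infty,$$
with $J$ bounded in terms of $L$, so that each band $(\tau_j,\tau_{j+1})$ has two properties. It contains no $r_\ell$ and no entry of any $t^\ell$, and the ordering of the numbers $a_\ell(1/s),b_\ell(1/s)$ is constant for $s$ in the band.

With $P_\infty=0$, put
$$f_0=(I-P_{\tau_1})f,\qquad f_j=P_{\tau_1}\cdots P_{\tau_j}(I-P_{\tau_{j+1}})f\quad(1\le j\le J).$$
These functions sum to $f$, and $f_j$ is smooth for $j\ge1$. Since $t^0=(r_L,r_L,\dots,r_1)$, inequality (12) gives $\|f_0\|_\infty\le\Omega$. We give $f_0$ zero weights.

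**One band.** Fix $j\ge1$ and write $(\tau,\tau')$ for its band. There $m$ coincides with a single $m_\ell$, with $\ell\in\mathcal I$. Let $t_1,\dots,t_k$ be the entries of $t^\ell$ that are at most $\tau$; the others are at least $\tau'$. With $T=t_1\cdots t_k$, equation (4) gives $m(1/s)=Ts^{-k}$.

Lemma 3.1 supplies one rule for the whole band, and its coefficients satisfy
$$c_i\lesssim Ts^{i-k}\qquad(\tau<s<\tau').\tag{15}$$
We claim that $c_iM_i(f_j)\lesssim\Omega$ for every $i$. By polarization, it suffices to estimate directional derivatives.

Suppose first that $\tau'<\infty$. The function $f_j$ arises from each of $P_\tau f$ and $(I-P_{\tau'})f$ by convolution with a measure of bounded total variation. Apply (14) at scale $\tau'$, followed by (13) and (12):
$$M_i(f_j)\lesssim\tau^{-i}\omega(f;\tau^{[i]},\tau'^{[N]})+\tau'^{-i}\omega(f;\tau'^{[N]}).$$
In the first modulus, use (11) to match $\min(i,k)$ steps $\tau$ with the smallest entries of $t^\ell$, and steps $\tau'$ with the remaining entries. Discard any surplus steps. This bounds it by a constant times $\Omega T^{-1}\tau^{\min(i,k)}\tau'^{\max(k-i,0)}$. Likewise, the second modulus is $\lesssim\Omega T^{-1}\tau'^k$. Hence
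$$M_i(f_j)\lesssim\Omega T^{-1}\max(\tau^{k-i},\tau'^{\,k-i}).$$
Letting $s$ tend to the endpoints in (15) proves the claim.

If $\tau'=\infty$, then $k$ is the length of $t^\ell$. For $i<k$, inequality (15) forces $c_i=0$. For $i\ge k$, inequalities (13) and (11) give $M_i(f_j)\lesssim\Omega T^{-1}\tau^{k-i}$, and the claim follows again.

Adding the weights assigned to $f_1,\dots,f_J$ gives a readout with error $\lesssim\Lambda^L\Omega$. ∎

## 4 Optimality

We prove the lower bound in Theorem 2.2. A coding on a line is also a coding in $\mathbb R^d$, and $\Omega(f)$ is a supremum over lines. We may therefore assume $d=1$, and also $\mathcal E(f)<\infty$. Fix $\eta>2^{L+1}\mathcal E(f)$. In Sections 4.1 and 4.2, constants depend only on $L$.

### 4.1 Reduction to a Single Readout

Call the law of a random vector $V=(V_1,\dots,V_L)$ *$(r,e)$-admissible at $x$* if, almost surely,
$$|V_\ell-x|\le r_\ell,\qquad\big|\mathbb E[V_\ell\mid V_1,\dots,V_{\ell-1}]-x\big|\le e_\ell\qquad(1\le\ell\le L).$$
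Finitely many finitely supported admissible laws at distinct points define a nonnegative coding with profile $(r,e)$. Its coefficients are the conditional probabilities, chosen arbitrarily at nodes of probability zero.

The weights in Definition 2.3 may vary with the coding. The following lemma removes this dependence.

**Lemma 4.1 (A Common Readout)** *There is a continuous $W:\mathbb R^L\to\mathbb R$ such that $|\mathbb EW(V)-f(x)|\le\eta$ for every $x$ and every law that is $(r/4,e)$-admissible at $x$.*

*Proof.* Let $G=(r_L/4)\mathbb Z$. For an unknown $w:G^L\to\mathbb R$, consider the system
$$\Big|\int w\,dQ-f(x)\Big|\le\eta,\tag{16}$$
indexed by the pairs $(x,Q)$ in which $Q$ is supported on $G^L$ and is $(r/2,e)$-admissible at $x$. Each such $Q$ has finite support.

*Finite subsystems are solvable.* Several laws may share the same $x$, so we first separate their base points. For $s\in[0,1]$, define $Q^s$ sequentially. At each step, choose $x+r_L/2$ with probability $s$. Otherwise use the conditional law of $Q$ given the preceding anchors, or the point mass at $x$ if that history has $Q$-probability zero.

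Put $x^s=x+sr_L/2$. The conditional residuals of $Q^s$ at $x^s$ are those of the original conditional laws at $x$, multiplied by $1-s$. Its anchors in layer $\ell$ lie within $r_\ell$ of $x^s$. Thus $Q^s$ is $(r,e)$-admissible at $x^s$. Its path probabilities are polynomials in $s$ of degree at most $L$, so for $s\le1/(L+1)$,
$$Q=\sum_{i=1}^{L+1}(-1)^{i+1}\binom{L+1}{i}Q^{is}.$$

Given finitely many pairs, choose a small $s>0$ for each so that all the points $x^{is}$, $1\le i\le L+1$, are distinct. The laws $Q^{is}$ then form one coding. For any $\zeta>0$, it has weights with error at most $\mathcal E(f)+\zeta$. Extended by zero, these weights satisfy
$$\Big|\int w\,dQ-f(x)\Big|\le(2^{L+1}-1)(\mathcal E(f)+\zeta)+|\Delta_{sr_L/2}^{L+1}f(x)|.$$
Since $f$ is continuous, this is at most $\eta$ when $\zeta$ and the parameters $s$ are small.

*The whole system is solvable.* Consider vectors $(y_{x,Q})$ in the compact product $\prod_{(x,Q)}[f(x)-\eta,f(x)+\eta]$. For each finite linear relation among the measures $Q$, require the same relation among the coordinates $y_{x,Q}$. These conditions are closed, and any finitely many can be met by the preceding step. By compactness, one vector meets all of them.

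This vector defines a linear functional on the span of the measures $Q$. Extend it linearly to all finitely supported signed measures on $G^L$. Its values on point masses solve (16).

*Interpolation.* Let $W(v)=\mathbb Ew(\hat v)$, where the coordinates of $v$ are rounded independently and without bias to adjacent points of $G$. This function is continuous.

If $V$ is $(r/4,e)$-admissible at $x$, its rounding satisfies $|\hat V_\ell-x|\le r_\ell/2$ and
$$\mathbb E[\hat V_\ell\mid\hat V_{<\ell}]=\mathbb E\big[\mathbb E[V_\ell\mid V_{<\ell}]\bigm|\hat V_{<\ell}\big].$$
So $\hat V$ is $(r/2,e)$-admissible at $x$, and (16) applies. ∎

### 4.2 From the Readout to Smoothness

Let $\varphi_j$ be a fixed smooth even probability density of compact support, rescaled to be supported in $[-r_j/4,r_j/4]$. For a multi-index $\kappa\in\mathbb N^L$, define
$$\widetilde W(v)=\int W(v+z)\prod_j\varphi_j(z_j)\,dz,\qquad F_\kappa(x)=\partial^\kappa\widetilde W(x,\dots,x),$$
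and write $r^\kappa=\prod_jr_j^{\kappa_j}$. Lemma 4.1 gives $\|F_0-f\|_\infty\le\eta$.

**Lemma 4.2 (Derivatives of the Readout)** *Let $1\le|\kappa|\le L+1$, and let $j$ be the largest index with $\kappa_j\ne0$. If $\kappa_j\ge2$, then $\|F_\kappa\|_\infty\lesssim\eta/r^\kappa$. If $\kappa_j=1$ and $e_j>0$, then $\|F_\kappa\|_\infty\lesssim\eta r_j/(e_jr^\kappa)$.*

*Proof.* Fix $x$ and numbers $z_i$ with $|z_i|\le r_i/4$ for $i<j$. With independent $Z_i$ of density $\varphi_i$, put
$$U(z)=\mathbb E\,W(x+z_1,\dots,x+z_{j-1},\,x+z,\,x+Z_{j+1},\dots,x+Z_L).$$

Let $\mu$ be a probability measure on $[-r_j/4,r_j/4]$ whose mean has absolute value at most $e_j$. We construct an $(r/4,e)$-admissible law. For $i<j$, take $V_i=x\pm z_i$ with independent fair signs. If $V_i=x+z_i$ for all $i<j$, draw $V_j-x$ from $\mu$; otherwise set $V_j=x$. For $i>j$, take $V_i=x+Z_i$.

The distinguished event has probability at least $2^{1-j}$. Applying Lemma 4.1 to two such measures $\mu_+,\mu_-$ and subtracting gives
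$$\Big|\int U\,d(\mu_+-\mu_-)\Big|\le2^j\eta.\tag{17}$$

Write $\varphi_j^{(\kappa_j)}(z)\,dz=S(\pi_+-\pi_-)$, where $\pi_\pm$ are its normalized positive and negative parts and $S\lesssim r_j^{-\kappa_j}$.

If $\kappa_j\ge2$, then $\pi_+$ and $\pi_-$ have the same mean $c$. Let $\mu_\pm$ be the equal mixture of $\pi_\pm$ and the point mass at $-c$. Both have mean zero, so (17) gives $|\int U\varphi_j^{(\kappa_j)}|\lesssim\eta r_j^{-\kappa_j}$.

If $\kappa_j=1$, let $\mu_\pm$ give weight $e_j/r_j$ to $\pi_\pm$ and the remaining weight to $0$. Then (17) gives $|\int U\varphi_j'|\lesssim\eta/e_j$.

Finally, integrate over $z_1,\dots,z_{j-1}$ against $\prod_{i<j}\varphi_i^{(\kappa_i)}$. The result is $\pm F_\kappa(x)$, and this kernel has $L^1$ norm $\lesssim\prod_{i<j}r_i^{-\kappa_i}$. ∎

We next express a derivative along the diagonal in terms of the derivatives that Lemma 4.2 controls well. Call $\kappa\ne0$ *balanced* if its last nonzero entry is at least $2$ and
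$$\kappa_j+\dots+\kappa_L\le L-j+2\qquad(1\le j\le L).\tag{18}$$
List the indices of a balanced $\kappa$ with multiplicity as $j_1\ge j_2\ge\cdots$. By (18), $j_i\le\min(L,L-i+2)$. Since the radii are nonincreasing,
$$r^\kappa\ge\rho_{|\kappa|}.\tag{19}$$

**Lemma 4.3 (A Polynomial Identity)** *Let $0\le\ell\le L$, $n=L-\ell+1$, and $Y=\xi_1+\dots+\xi_L$. Then $Y^n$ is a linear combination of terms $Y^{n-|\kappa|}\xi^\kappa$ with $1\le|\kappa|\le n$. Each $\kappa$ is either balanced, or is supported on $\{1,\dots,\ell\}$ and has last nonzero entry $1$.*

*Proof.* Put $Y_j=\xi_j+\dots+\xi_L$ and $Y_{L+1}=0$. We show by downward induction on $j\le L$ that $Y_j^{L-j+2}$ is a combination of terms $Y_j^{L-j+2-|\kappa|}\xi^\kappa$, with $\kappa$ balanced and supported on $\{j,\dots,L\}$.

For $j=L$, use $Y_L^2=\xi_L^2$. For $j<L$, put $k=L-j+1$. Since $Y_{j+1}=Y_j-\xi_j$, expansion in powers of $\xi_j$ gives
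$$Y_j^{k+1}=(Y_j+k\xi_j)\,Y_{j+1}^k+\xi_j^2B(Y_j,\xi_j),$$
with $B$ homogeneous of degree $k-1$. The last summand has the required form.

In the first summand, apply the induction hypothesis to $Y_{j+1}^k$ and substitute $Y_{j+1}=Y_j-\xi_j$. This changes only the $j$th entry of each multi-index. The last nonzero entry, and the conditions (18) at indices above $j$, are preserved. The other conditions hold because $|\kappa|\le L-j+2$. This completes the induction.

Now write $Y^n=Y_{\ell+1}^n+(Y^n-Y_{\ell+1}^n)$, where $Y_{\ell+1}=Y-\xi_1-\dots-\xi_\ell$. The first summand is zero if $\ell=L$. Otherwise, the induction result and this substitution express it through balanced terms, by the same reasoning.

The second summand expands into terms with $\kappa\ne0$ supported on $\{1,\dots,\ell\}$. These satisfy (18) because $|\kappa|\le n$. Each is therefore balanced or has last nonzero entry $1$. ∎

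*Proof of the lower bound in Theorem 2.2.* Fix $\ell\in\mathcal I$, with $n$ and $\sigma_i$ as in (3). Every $\kappa$ of degree $i$ in Lemma 4.3 satisfies
$$\|F_\kappa\|_\infty\lesssim\eta/\sigma_i.$$
For balanced $\kappa$, this follows from Lemma 4.2 and (19). Otherwise its last index $j\le\ell$ occurs once, and all its other indices are at most $\ell-1$. Monotonicity then gives $e_jr^\kappa/r_j\ge e_\ell r_{\ell-1}^{i-1}\ge\sigma_i$, and Lemma 4.2 applies again.

Substitute $\partial/\partial v_j$ for $\xi_j$ in Lemma 4.3, apply the identity to $\widetilde W$, and restrict to the diagonal. There $Y$ acts as $d/dx$, so
$$F_0^{(n)}=\sum_{i=1}^nG_i^{(n-i)}$$
for smooth functions $G_i$ with $\|G_i\|_\infty\lesssim\eta/\sigma_i$.

Let $I_ug(x)=\int_0^ug(x+y)\,dy$, so that $I_ug'=\Delta_ug$. Then
$$\Delta_{u_1}\cdots\Delta_{u_n}F_0=\sum_{i=1}^nI_{u_1}\cdots I_{u_i}\,\Delta_{u_{i+1}}\cdots\Delta_{u_n}G_i.$$
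If $|u_i|\le t^\ell_i$ for all $i$, inequality (5) gives
$$\|\Delta_{u_1}\cdots\Delta_{u_n}f\|_\infty\le2^n\eta+\sum_{i=1}^n2^{n-i}\,t^\ell_1\cdots t^\ell_i\,\|G_i\|_\infty\lesssim\eta.$$
Thus $\omega(f;t^\ell)\lesssim\eta$. Letting $\eta$ decrease to $2^{L+1}\mathcal E(f)$ finishes the proof. ∎

### 4.3 Proofs of the Corollaries

*Proof of Corollary 2.1.* A coding with profile $(\bar r,0)$ also has profile $(r,0)$, so Theorem 2.2 gives the lower bound.

For the upper bound, note that Section 3.4 uses the coding only through Lemma 3.1. With $e=0$, and with all symbols computed from $\bar r$, that lemma needs only the following fact. For each $0\le k\le L$ and each $g\in\mathcal C^{L+1}$, there are weights with error
$$\lesssim M_{L-k+1}(g)\,\bar r_L\prod_{\ell>k}\bar r_\ell\tag{20}$$
on every nonnegative coding with profile $(r,0)$.

Set $g_p=g$ for $|p|\le k$, and use (6) at the layers $\ell>k$, with $n=L-\ell+1$. If $r_\ell=\bar r_\ell$, take $q_p=g_p$. Otherwise an earlier layer $j$ has $r_j=\bar r_\ell$, and we take $q_p$ to be the Taylor polynomial of $g_p$ of degree $n$ at $v_j$. By (8), in these two cases $D^ng_{pv}(y)$ equals, respectively,
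$$\tfrac1nD^{n+1}g_p(y)[v-y,\cdots]\qquad\text{or}\qquad D^ng_p(y)-D^ng_p(v_j).$$

Let $B_\ell$ be the closed ball of radius $\bar r_\ell$ about $x$. When $\Gamma_{pv}(x)\ne0$, both cases give
$$\sup_{B_\ell}\|D^ng_{pv}\|\le2\bar r_\ell\sup_{B_\ell}\|D^{n+1}g_p\|.$$
The balls are nested. Hence each leaf with $\Gamma_p(x)\ne0$ has $\sup_{B_L}\|Dg_p\|\le M_{L-k+1}(g)\prod_{\ell>k}(2\bar r_\ell)$.

Take $w_p=g_p(v_j)$ for a fixed layer $j$ of smallest radius. Exact reconstruction and (7) give $\sum_{|p|=L}\Gamma_pg_p(x)=g(x)$, and (20) follows. ∎

*Proof of Corollary 2.2.* Lemma 3.1 gives the upper bound. For the lower bound, take $f(x)=\sin(\lambda x_1)\in\mathcal F_\lambda$. For each $\ell\in\mathcal I$, use steps $u_i=\min(t^\ell_i,1/\lambda)$ along the first axis. By (4),
$$\omega(f;t^\ell)\ge\prod_i2\sin(\lambda u_i/2)\ge2^{-L-1}m_\ell(\lambda).$$
Now apply the lower bound of Theorem 2.2, whose constant does not depend on $d$. ∎

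## 5 Conclusion

For monotone profiles, we have determined the worst-case approximation error of nonnegative multi-layer codings for every continuous function, up to constants depending on depth and dimension. For smooth functions, every exact layer multiplies the error bound by its own radius, and the last radius counts twice. The result also quantifies how accurately each layer must reconstruct the input to retain this gain.

The lower bound concerns the worst coding with a given profile, so a specially designed coding can do better. We have not treated general nonmonotone profiles with inexact reconstruction, or the statistical cost of learning the weights. Bound (1) also suggests a training objective in which the reconstruction loss at a node is weighted by a power of the distance to that node's anchor. Its practical value remains to be tested.
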